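# Facets of the Arc-Path Polytope for the Time Dependent Rural Postman Problem on Doubly Covered and Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Sun gave an arc-path formulation of the Rural Postman Problem with Time Dependent Travel Times. They stated a dimension formula, and a degree condition under which their cut inequalities define facets. We show that both statements fail, and replace them by exact results on the convex hull of the tours of a strongly connected network. Suppose first that there are at least four vertices, each entered by at least two required arcs and left by at least two. We then determine the dimension, and characterize the strengthened cut inequalities that define facets, for every path between two services. For planar networks with arbitrary required arcs, we compute in polynomial time the dimensions of the polytope and of the face of any cut inequality. For general networks, recognizing these facets is NP-hard, even under the degree condition.

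**Keywords:** Rural Postman Problem, Arc-Path Formulation, Dimension, Facets, Planar Digraphs.

## 1 Introduction

Let $D=(V,A)$ be a strongly connected network with a depot $v_0$ and a nonempty set $A_R$ of required arcs. In the Rural Postman Problem with Time Dependent Travel Times (RPPTDT), the duration of an arc depends on when it is entered, and one seeks a quickest closed walk from $v_0$ that services $A_R$. Tan and Sun [1] modelled a tour as an alternation of required arcs and paths, and studied the polytope of arc-path alternation sequences (APAS). Their main theorem asserts that certain cut inequalities define facets when all vertices have in- or out-degree above two and one distinguished vertex has in- or out-degree at most three. Our comparisons are with [1]; we could not consult the journal version [2].

Later work includes exact algorithms [3,4] and polyhedral studies of other time dependent formulations [5,6,7]. Cut inequalities of the kind needed here are known as generalized cutset or subtour elimination inequalities. They have been studied for trees [8], for paths in complete digraphs [9], and in shortest path models [10]. We know of no exact facet condition for them in the arc-path model, where the network is sparse and the ends of each path depend on the service order.

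Call $D$ *doubly covered* if it has at least four vertices and every vertex is the head of at least two required arcs and the tail of at least two. After correcting the statements of [1], we prove the following for the convex hull of the tours.

- For doubly covered networks we give the dimension and, for each path between two services, a necessary and sufficient facet condition (Theorems 1 and 2). No upper bound on degrees and no minimality of the cut is needed.
- For planar networks with any required arcs, the dimension and the facet question for all cut inequalities are settled in polynomial time (Theorem 4).
- For general networks both questions are NP-hard (Theorem 5). Thus some restriction on the instance is necessary unless P = NP.

The planar proof uses two earlier ideas. One is the minimal "superface" of Nedev [11], developed further by Chauhan et al. [12]. The other is Schrijver's encoding of paths in a free group, with his enumeration of homology types and reduction to 2-satisfiability [13,14]. The additional step is to show that polynomially many solutions of this encoding, together with paths obtained from superfaces, determine the whole affine hull.

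Section 2 gives the formulation and Sect. 3 the polyhedral results. Section 4 treats complexity, Sect. 5 applies the facet condition to two-way streets, and Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

The network has no loops or parallel arcs; opposite arcs are allowed. A *path* is directed, repeats no vertex, and may be *trivial*, that is, a single vertex. A *tour* is a sequence

$$(p_1,a_1,p_2,\dots,a_K,p_{K+1}),$$

where $a_1,\dots,a_K$ is an ordering of $A_R$ and $p_k$ is a path from the head of $a_{k-1}$ to the tail of $a_k$. The path $p_1$ starts at $v_0$, and $p_{K+1}$ ends there.

**Constants**

- $n=|V|$, $m=|A|$ and $K=|A_R|$.
- $\delta^-(S)$ and $\delta^+(S)$ are the sets of arcs entering and leaving $S\subseteq V$.
- $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ are the sets of required arcs entering and leaving $v$.

**Decision variables**

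- $x^k_a=1$ if $a_k=a$, and $0$ otherwise.
- $y^k_a=1$ if $a$ lies on $p_k$, and $0$ otherwise.

A vector applied to a set denotes the sum of its entries on that set. Put $s^k_v=x^{k-1}(\mathrm{In}(v))$ and $e^k_v=x^k(\mathrm{Out}(v))$, and let $s^1$ and $e^{K+1}$ be the unit vector of $v_0$. These vectors mark the start and the end of $p_k$. The combinatorial constraints (2)–(8) of [1] read

$$\sum_k x^k_a=1,\qquad \sum_a x^k_a=1, \tag{1}$$

$$s^k_v+y^k(\delta^-(v))=e^k_v+y^k(\delta^+(v)), \tag{2}$$

$$y^k(\delta^-(v))\le1,\qquad y^k(\delta^+(v))\le 1. \tag{3}$$

In [1] the last bound is omitted for $k=K+1$, which affects nothing below. We write $z^k_v$ for the left side of (2). On a tour it indicates whether $p_k$ visits $v$.

The polytope $P_{APAS}(D)$ is the convex hull of the 0/1 solutions of (1)–(3). These solutions may contain circuits. We denote by $Q(D)\subseteq P_{APAS}(D)$ the convex hull of the tours. As in [1], the timing constraints are not part of the polyhedral study.

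## 3 Results on the RPPTDT Polyhedron

Let $b^+$ count the arcs that lie on no path starting at $v_0$, and $b^-$ those that lie on no path ending at $v_0$.

**Theorem 1.** *(a) If $\mathrm{In}(v_0)$ and $\mathrm{Out}(v_0)$ are nonempty, then*
$$\dim P_{APAS}(D)=(K-1)^2+(K+1)(m-n+1).$$
*(b) If $D$ is doubly covered, then*
$$\dim Q(D)=(K-1)^2+(K+1)(m-n+1)-b^+-b^-.$$

The proof is in Appendix A. The value in (a) exceeds that of [1, Theorem 1] by exactly $K$.

For $l\in S\subseteq V$ and $j\notin S$, consider

$$y^k(\delta^-(S))\ \ge\ y^k(\delta^+(l))-(1-s^k_j). \tag{4}$$

When $\delta^-(S)$ is a minimum $j$–$l$ cut and $k\ge2$, this is inequality (22) of [1].

**Example.** Take the complete digraph on four vertices with all arcs required. It satisfies the hypotheses of [1, Theorems 1 and 2]. The two polytopes have dimensions 238 and 232, whereas [1] gives 226. Let $S=V\setminus\{j\}$, which gives a minimum cut. Choose a tour whose path $p_2$ is trivial at $j$, and add to $y^2$ a circuit in $S$ through $l$. The resulting point of $P_{APAS}(D)$ violates (4).

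The facet question must therefore be asked for $Q(D)$. There, (4) can be strengthened to the generalized cutset inequality

$$y^k(\delta^-(S))+s^k(S)\ \ge\ z^k_l,\qquad l\in S\subseteq V. \tag{5}$$

On a tour, the left side counts the maximal subpaths of $p_k$ inside $S$, so (5) is valid. Equality holds exactly when $p_k$ misses $S$, or its vertices in $S$ are consecutive and include $l$. We call such paths *tight*. By (1) and (2),

$$\text{slack of (4)}=\text{slack of (5)}+e^k_l+s^k\big(V\setminus(S\cup\{j\})\big). \tag{6}$$

Call an arc of the induced subgraph $D[S]$ *inbound* if it is the first arc of a path of $D[S]$ ending at $l$. Call it *outbound* if it is the last arc of a path of $D[S]$ starting at $l$. Each property is tested by one reachability search. We use two counts:

- $\iota$ is the number of arcs of $D[S]$ that are neither inbound nor outbound.
- $\kappa$ is the number of components of the undirected graph on $S\setminus\{l\}$ formed by the arcs that are both.

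**Theorem 2.** *Let $D$ be doubly covered, $2\le k\le K$, and $l\in S\subseteq V$.*

*(a) Inequality (5) defines a facet of $Q(D)$ if and only if $D[S]$ is strongly connected, $\iota=0$ and $\kappa=1$.*

*(b) Whenever $D[S]$ is strongly connected, the face of (5) has dimension $\dim Q(D)-\iota-\kappa$.*

*(c) Inequality (4) defines a facet for no choice of $j\notin S$.*

The proof is in Appendix B. The stronger family is still separated by minimum cuts, as (4) is in [1].

**Theorem 3.** *For a nonnegative solution of (1) and (2), the inequalities (5) can be separated by $n(K+1)$ minimum cut computations.*

*Proof.* Fix $k$ and $l$. Give each arc $a$ capacity $y^k_a$, and add a source with an arc of capacity $s^k_v$ to each vertex $v$. The cut with sink side $S$ has capacity equal to the left side of (5). It suffices to compare a minimum cut between the source and $l$ with $z^k_l$. ∎

## 4 Computational Complexity Results

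We now allow arbitrary required arcs.

**Theorem 4.** *For planar $D$, one can compute in polynomial time the dimension of $Q(D)$ and the dimension of the face of any given inequality (4) or (5), with $1\le k\le K+1$. In particular, one can decide whether the inequality defines a facet.*

The proof is in Appendix C.

**Theorem 5.** *Deciding whether (4) defines a facet of $Q(D)$ is NP-hard, and the same holds for (5). This remains true if $k=2$, all in- and out-degrees are at least three, both degrees of $l$ equal three, and $\delta^-(S)$ is a minimum $j$–$l$ cut. Computing $\dim Q(D)$ for general $D$ is NP-hard under Turing reductions.*

*Proof.* Given a digraph $G$ and distinct vertices $\sigma_1,\tau_1,\sigma_2,\tau_2$, it is NP-complete to decide whether there are vertex-disjoint $\sigma_1$–$\tau_1$ and $\sigma_2$–$\tau_2$ paths [15]. Call such a pair a *linkage*. We may assume that $\sigma_i$ reaches $\tau_i$, and that every vertex reaches $\tau_1$ or $\tau_2$.

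Form $D_0$ from $G$ by adding vertices $v_0,j,l,p,q$, the arcs

$$(\tau_1,l),\ (\tau_2,l),\ (j,\tau_1),\ (j,\tau_2),\ (p,\sigma_2),\ (q,\sigma_1),\ (p,q),\ (j,q),$$

and the arc set

$$B=\{(l,p),\ (l,q),\ (l,\sigma_2),\ (q,v_0),\ (\tau_2,v_0)\}.$$

To obtain $D$, add a required arc from $v_0$ to every other vertex of $D_0$. Then give each vertex of $D_0$ except $l$ three new companions, forming a complete digraph with it. Let $S$ consist of all vertices except $j$ and its companions.

The network is strongly connected and has the stated degrees. The cut $\delta^-(S)$ has three arcs. It is minimum because the paths $j\tau_1l$, $j\tau_2l$ and $jqv_0l$ are arc-disjoint.

In a tour, $p_1$ is trivial and every other path is a nontrivial path of $D_0$ ending at $v_0$. Such a path can contain $j$ only as its first vertex. Hence both inequalities reduce on $Q(D)$ to $z^2_l\le1$. Their face is proper, since the path $\tau_2v_0$ avoids $l$. For the rest of this proof, a tight path is a path of $D_0$ through $l$ that ends at $v_0$.

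A tight path from $q$ must enter $G$ at $\sigma_1$, leave it for $l$, re-enter at $\sigma_2$ and finish with $(\tau_2,v_0)$. It therefore exists exactly when a linkage exists.

Suppose there is no linkage. Then our face lies in the proper face $x^1_{(v_0,q)}=0$, which also contains a tour with $p_2=\tau_2v_0$. So it is not a facet.

Suppose there is a linkage. Call an arc of $D_0$ *useful* if it lies on a path ending at $v_0$. Every useful arc outside $B$ is the first arc of a tight path. For $(q,\sigma_1)$, $(p,q)$ and $(j,q)$, use the linkage. For the others, proceed to $l$ through $\tau_1$ or $\tau_2$, and finish with $lqv_0$.

Deleting that first arc leaves a tight path. So an arc weighting $c$ that vanishes on all tight paths vanishes on the useful arcs outside $B$. The four paths

$$lqv_0,\qquad lpqv_0,\qquad lp\sigma_2\cdots\tau_2v_0,\qquad l\sigma_2\cdots\tau_2v_0$$

then leave at most one degree of freedom on $B$.

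Every vertex of $D_0-v_0$ starts a tight path, so all orderings occur in the face. Let an affine function $\Phi$ vanish on the face, and let $c^i$ be its coefficient vector on $y^i$. For $i\ne2$, the weight $c^i(p_i)$ depends only on the start of $p_i$. Likewise, all tight paths from $v$ have a common $c^2$-weight $\beta_v$. Put

$$\Psi=c^2\cdot y^2-\sum_v\beta_vs^2_v,$$

where $v$ ranges over $D_0-v_0$. On tours, $\Phi-\Psi$ depends only on the ordering, and it vanishes on the face. Thus $\Phi=\Psi$ on $Q(D)$. By (2), $\Psi=c\cdot y^2$ for a weighting $c$ vanishing on the tight paths. The face therefore has codimension one.

For the last assertion, start again from $G$. Delete $(\tau_1,\sigma_2)$ if present, and add all missing arcs into $\sigma_1$ and out of $\tau_2$. With $v_0=\sigma_1$ and $A_R=\{(\tau_2,\sigma_1)\}$, tours correspond to $\sigma_1$–$\tau_2$ paths. Adding $(\tau_1,\sigma_2)$ raises the dimension exactly when some such path uses that arc, that is, when a linkage exists. ∎

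## 5 Application to Two-Way Street Networks

For two-way streets, Theorem 2 takes a form that parallels the 2-connectivity condition for tree polytopes; see [8]. A bridge counts as a block below.

**Corollary 1.** *Let $D$ be doubly covered, $2\le k\le K$, $l\in S$ and $|S|\ge2$. Suppose $D[S]$ consists of both orientations of each edge of a connected graph $H$. Then the codimension of the face of (5) is the number of blocks of $H$. In particular, (5) defines a facet exactly when $H$ is an edge or is 2-connected.*

*Proof.* Let $r$ be the vertex of a block $B$ nearest to $l$. An arc of $B$ entering $r$ is only inbound, and an arc of $B$ leaving $r$ is only outbound. Every other arc of $B$ is both, because deleting one vertex leaves $B$ connected. Thus $\iota=0$, and the components counted by $\kappa$ are the graphs $B-r$. ∎

This applies to every two-way Chinese postman instance with at least four vertices in which each vertex has at least two neighbours.

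## 6 Conclusions

On doubly covered networks, the facet defining cut inequalities for the paths between services have an explicit description. On planar networks they can be recognized in polynomial time for all paths and all required sets. In general, no polynomially checkable characterization exists unless P = NP. We leave open the complexity for nonplanar two-way networks with arbitrary required arcs.

## Appendix A: Dimensions of the Polytopes

### A.1 Reduction to One Path

Let $\mathcal E$ consist of (1), (2), the equations $y^1_a=0$ for the arcs counted by $b^+$, and the equations $y^{K+1}_a=0$ for those counted by $b^-$. All of them hold on $Q(D)$. For $w\in\mathbb R^V$ and $c\in\mathbb R^A$, the *$(w,c)$-weight* of a path is the total weight of its vertices and arcs.

**Lemma 1.** *Let $D$ be doubly covered, $2\le k\le K$, and $D[S]$ strongly connected. Every affine function $\Phi$ vanishing on the face of (5) equals, modulo $\mathcal E$, a function $w\cdot z^k+c\cdot y^k$ for which all tight paths have $(w,c)$-weight zero.*

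*Proof.* From every vertex there is a tight path to $l$: take a shortest path to $S$ and continue inside $D[S]$. Symmetrically, there is a tight path from $l$ to every vertex. Hence every ordering with $a_k\in\mathrm{Out}(l)$ or $a_{k-1}\in\mathrm{In}(l)$ occurs in the face, with arbitrary paths $p_i$ for $i\neq k$. Let $c^i$ and $\alpha^i$ be the coefficients of $y^i$ and $x^i$ in $\Phi$.

Firstly, let $2\le i<k$, and take $u,v\ne l$, possibly equal. Choose, in this order:

- $a\in\mathrm{In}(u)$ with tail different from $l$;
- $b\in\mathrm{Out}(v)\setminus\{a\}$;
- $a'\in\mathrm{In}(l)\setminus\{b\}$;
- distinct $b',d\in\mathrm{Out}(l)$.

These five arcs are distinct. Since $K\ge2n\ge8$, at least three positions lie outside $\{i-2,i-1,i,i+1,k\}$. Choose two nonconsecutive ones, $r$ and $r'$. Put $d$ in position $k$. Put $a,a'$ in positions $i-1,r$ in either order, and $b,b'$ in positions $i,r'$ in either order. Fix the other arcs.

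All four orderings occur in the face. Each path other than $p_i$ can be chosen to depend on at most one of the two swaps. The alternating sum of $\Phi$ over the four tours therefore gives

$$c^i(p)=c^i(q)+c^i(q')$$

for all paths $p$ from $u$ to $v$, $q$ from $u$ to $l$, and $q'$ from $l$ to $v$.

Taking $u=v$ shows that all $l$–$v$ paths have a common weight $\beta_v$, and all $v$–$l$ paths have weight $-\beta_v$. With $\beta_l=0$, we get $c^i_{uv}=\beta_v-\beta_u$ for every arc. By (2), $c^i\cdot y^i$ can be replaced by a function of $x$.

Secondly, let $i=1$. Any required arc can be put first while keeping $a_k\in\mathrm{Out}(l)$. So all $v_0$–$v$ paths have a common $c^1$-weight $\beta_v$. Then $c^1_{uv}=\beta_v-\beta_u$ on every arc not counted by $b^+$, and $\mathcal E$ eliminates $y^1$. Reversing all arcs and the service order handles $i>k$. We may now assume that $c^i=0$ for all $i\ne k$.

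Thirdly, take distinct positions $i,i'\notin\{k-1,k\}$ and distinct required arcs $a,a'$. Some arc of $\mathrm{In}(l)\cup\mathrm{Out}(l)$ differs from both. So the face contains two tours with the same $p_k$ whose orderings differ by exchanging $a,a'$ in these positions. This gives

$$\alpha^i_a+\alpha^{i'}_{a'}=\alpha^i_{a'}+\alpha^{i'}_a.$$

Thus $\alpha^i_a=\mu_i+\nu_a$ for $i\notin\{k-1,k\}$. Using (1), we remove these coefficients and the constant term.

Finally, let $a,a'\in\mathrm{In}(u)$ be distinct. At most one of them has tail $l$, so there is $b\in\mathrm{Out}(l)\setminus\{a,a'\}$. Take $a_k=b$ and a fixed tight $u$–$l$ path, and let $a_{k-1}$ be $a$ or $a'$. This gives $\alpha^{k-1}_a=\alpha^{k-1}_{a'}$. Symmetrically, $\alpha^k_b$ depends only on the tail of $b$.

So $\Phi$ is a linear combination of $s^k,e^k,y^k$, and by (2) it has the stated form. In a doubly covered network every path occurs as $p_k$ in some tour. Hence every tight path has weight zero. ∎

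### A.2 Proof of Theorem 1

The permutation matrices affinely span the solution space of (1), which has dimension $(K-1)^2$. For each $x$ in this space and each $k$, the solutions $y^k$ of (2) form an affine space of dimension $m-n+1$. This proves the upper bound in (a).

Under the hypothesis of (a), for each $k$ some tour has $p_k$ trivial at $v_0$. Adding any directed circuit to $y^k$ preserves (1)–(3). The directed circuits of a strongly connected digraph span its circulation space, of dimension $m-n+1$ [16]. This gives $(K+1)(m-n+1)$ independent directions with $x$ fixed. Since all orderings occur, (a) follows.

For (b), apply Lemma 1 with $S=\{l\}$, so that every path is tight. Trivial paths give $w=0$, and single arcs then give $c=0$. Hence $\mathcal E$ defines the affine hull of $Q(D)$. The arcs remaining for $y^1$ contain a spanning tree, and so do those remaining for $y^{K+1}$. Thus (2) still has rank $n-1$ in each $y^k$, and the count above drops by exactly $b^++b^-$. ∎

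## Appendix B: Facet Defining Inequalities

We prove Theorem 2, beginning with (b). A function $w\cdot z^k+c\cdot y^k$ vanishes on $Q(D)$ only if $(w,c)=0$, as we saw in Sect. A.2. By Lemma 1, the codimension of the face is therefore the dimension of the space of pairs $(w,c)$ that give all tight paths weight zero. We claim that this space is defined by the following conditions.

1. $w_l=0$, and $w_v=0$ for $v\notin S$.
2. $c_a=0$ for every arc $a$ not in $D[S]$.
3. $c_{uv}=-w_u$ for inbound arcs, and $c_{uv}=-w_v$ for outbound arcs.

Trivial paths give condition 1, and single arcs give condition 2 on $D-S$. Suppose $(u,v)$ enters $S$ or is inbound. Then it is the first arc of a tight path to $l$, and deleting it leaves a tight path. So $c_{uv}=-w_u$. Symmetrically, $c_{uv}=-w_v$ if the arc leaves $S$ or is outbound. This proves necessity.

Conversely, consider a tight path through $l$. Its arcs in $D[S]$ before $l$ are inbound and cancel the weights of their tails. Those after $l$ are outbound and cancel the weights of their heads. Everything else on the path has weight zero, and so does every path missing $S$. This proves the claim.

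Conditions 1–3 allow one free value of $w$ for each of the $\kappa$ components, and one free value of $c$ for each of the $\iota$ remaining arcs. This proves (b).

For distinct required arcs $a,a'$ and any position $i$, we have a chain of faces

$$Q(D)\cap\{x^i_a=x^i_{a'}=0\}\ \subsetneq\ Q(D)\cap\{x^i_a=0\}\ \subsetneq\ Q(D).$$

So two such variables cannot both vanish on a facet.

If $D[S]$ is not strongly connected, some $v\in S$ does not reach $l$ in $D[S]$, or is not reached from it. Then $s^k_v=0$ or $e^k_v=0$, respectively, throughout the face. Either equation makes two such variables vanish. Together with (b), this proves (a).

By (6), $e^k_l=0$ on the face of (4), and the same argument proves (c). ∎

## Appendix C: Planar Networks

Say that a list *spans* a family of paths if it is contained in the family and has the same affine hull of arc incidence vectors.

**Lemma 2.** *Given a planar digraph and vertices $u,o,v$, not necessarily distinct, one can compute in polynomial time a list spanning the $u$–$v$ paths through $o$.*

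We prove this in Sects. C.1–C.3 and deduce Theorem 4 in Sect. C.4. We use two published results.

- For fixed $r$, one can find vertex-disjoint paths joining $r$ given pairs in a planar digraph, or decide that none exist, in polynomial time [13].
- A set of 0/1 vectors closed under coordinatewise majority is the solution set of the clauses with at most two literals that it satisfies [17].

Add new vertices $s,t$ and arcs $(s,u),(v,t)$. Treat separately each choice of one arc entering $o$ and one leaving it, and delete the other arcs at $o$. Delete all vertices lying on no $s$–$t$ walk, and discard the case if $o$ is deleted. Embed the resulting connected digraph $G$ in the sphere.

Call $s,o,t$ the *terminals*. A *route* is an $s$–$t$ path through $o$, and $o$ divides it into two *halves*. We construct a list of routes, nonempty if a route exists, such that every real arc weighting $c$ constant on the list is constant on all routes. This suffices for Lemma 2.

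### C.1 Changing One Half

The following argument adapts Nedev's superfaces [11].

**Lemma 3.** *One can compute in polynomial time a list of routes such that, if $c$ is constant on the list, any two routes with a common half have equal weight.*

*Proof.* A *lens* is a pair $B_1,B_2$ of distinct, internally disjoint paths with the same start and the same end. In this proof we call those vertices $u$ and $v$.

Suppose two routes with a common half have different weights. By symmetry, let it be the second half, and let $\pi,\pi'$ be the first halves. Follow $\pi'$ until it leaves $\pi$, continue until it meets $\pi$ again, and then follow $\pi$. The result differs from $\pi$ by a lens and shares a longer initial segment with $\pi'$.

Repeating this step, we find routes $UB_1U'$ and $UB_2U'$ with $c(B_1)\ne c(B_2)$, where $B_1,B_2$ is a lens in the first half. Let $\Delta$ be the closed disc bounded by the lens that does not contain $t$. Then $U'$ meets $\Delta$ only in $v$. Choose such routes with the fewest faces in $\Delta$.

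We claim that $B_1,B_2$ are the only $u$–$v$ paths in $\Delta$. Otherwise, follow a third path until it leaves the boundary and first returns to it, at a vertex $y$. Continue along $B_1$ or $B_2$ to $v$, and call the resulting path $C$. Let $x$ be the last vertex of $C$ on $U$. Then $U[s,x]\,C[x,v]\,U'$ is a route.

If $x=u$, the part of $C$ running through the interior cuts $\Delta$ into two discs. If $x\ne u$, then $U-u$ lies in the interior of $\Delta$, and $U[x,u]\cup C[x,y]$ cuts $\Delta$ into two discs. In either case, the new route differs from each of the old ones by a lens bounding one of the smaller discs. Its weight differs from that of at least one of them, contradicting minimality. This proves the claim.

Suppose $\Delta$ lies to the right of $B_1$. Given $v$ and the first arc of $B_1$, we recover $B_1$ by always taking the sharpest right turn after which the current path can still be extended to a path ending at $v$. Indeed, a turn sharper than that of $B_1$ would enter the interior of $\Delta$. Its extension would first return to the boundary at an unvisited vertex, giving a third $u$–$v$ path in $\Delta$. The symmetric rule recovers $B_2$. Each turn is found by reachability tests.

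We can thus enumerate polynomially many candidate lenses. For each candidate and each half, use the algorithm for three disjoint paths to complete the lens to two routes differing only in it, if possible. List both routes. If $c$ is constant on this list, the minimal lens above cannot exist. ∎

### C.2 Encoding the Routes

The encoding follows Schrijver [13,14]. Let $\Gamma$ be the free group on the *generators* $g_1,g_2$. A *letter* is a generator or its inverse. All words are reduced.

Given arc labels $\psi(a)\in\Gamma$, the *word* of a curve avoiding the vertices is the product of the labels it crosses. A label is inverted when its arc is crossed from right to left. Call $\psi$ a *flow* if a small circle around each nonterminal vertex has word $1$. Words are then invariant under homotopies that fix the ends and avoid the terminals. In particular, the word between two angles at a nonterminal vertex is well defined.

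A flow is *proper* if the following hold.

1. All labels lie in $\{1,g_1,g_2\}$. The arcs leaving $s$ and entering $o$ have label $g_1$. The arcs leaving $o$ and entering $t$ have label $g_2$.
2. The word between any two angles at a nonterminal vertex has length at most one.

An arc is *used* if its label is not $1$. Labelling the two halves of a route by $g_1$ and $g_2$, and the other arcs by $1$, gives a proper flow.

Conversely, in a proper flow the angles at a nonterminal vertex fall into at most two *classes*. The word within a class is $1$, and the word from one class to the other is a fixed letter. So the used arcs at the vertex have one common label, and they alternately enter and leave. Hence there is a route whose halves are labelled $g_1$ and $g_2$. We say that the flow *carries* any such route.

For a map $f$ from the faces to $\Gamma$ and a flow $\varphi$, define a flow $\varphi^f$ by

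$$\varphi^f(a)=f(\mathrm{left}(a))^{-1}\,\varphi(a)\,f(\mathrm{right}(a)).$$

The word $w$ of a curve from a face $F$ to a face $F'$ becomes $f(F)^{-1}wf(F')$.

Draw a spanning tree $T$ of the dual graph, with root $F_0$. For a route $\pi$, let $f_\pi(F)$ be the word of its flow along $T$ from $F_0$ to $F$.

**Lemma 4.** *For each face $F$, one can compute in polynomial time a prefix-closed set $W_F\subset\Gamma$ containing $f_\pi(F)$ for every route $\pi$.*

*Proof.* Join each terminal to $T$ by a segment inside an incident face. The smallest subtree containing $F_0,F,s,o,t$ has at most seven branches between these points and its branching points. Cutting the sphere along it gives a polygon with at most fourteen sides. A route becomes at most $|A(G)|+2$ noncrossing chords, each ending inside a side or at a terminal corner.

If a chord has both ends inside one side, push an innermost such chord across that branch. This removes two consecutive crossings with inverse letters, so no branch changes its word. When no such chord remains, the diagram is determined by the numbers of chords between the pairs of sides and corners.

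These are a bounded number of integers, each at most $|A(G)|+2$. Enumerate them, reconstruct each diagram, and trace it from $s$. Whenever it is a single curve through $o$ to $t$, record the word from $F_0$ to $F$ and all its prefixes. ∎

The flow of $\pi$ equals $\varphi^{f_\pi}$ for a flow $\varphi$ that is $1$ on the arcs crossed by $T$. Guess the values of $f_\pi$ on the at most four faces incident with terminals. By Lemma 4 there are polynomially many guesses.

A guess determines $\varphi$ on the arcs at $s$ and $t$. The arcs not crossed by $T$ form a spanning tree of $G$. Working in this tree from the leaves towards $o$, the flow condition determines all other labels of $\varphi$ in polynomial time.

For a fixed guess, let $X$ be the set of maps $f$ that take the guessed values, satisfy $f(F)\in W_F$ for all $F$, and make $\varphi^f$ proper. The flow of every route arises in this way for some guess.

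Encode $f$ by Boolean variables stating that $w$ is a prefix of $f(F)$, for $w\in W_F\setminus\{1\}$. These variables correspond to edges of the Cayley tree of $\Gamma$. Taking the majority of three encodings corresponds to taking, for each face, the median in that tree.

Every condition defining $X$ is preserved by medians. This is clear for the fixed values, which decide the labels at the terminals, and for the subtrees $W_F$. Each remaining condition has the form $f(F)^{-1}wf(F')\in C$, where $C$ contains $1$ and is closed under subwords.

For three solutions $f_1,f_2,f_3$ of such a condition, put $\xi_i=f_i(F)$ and $\xi'_i=wf_i(F')$, with medians $\mu$ and $\mu'$. Suppose $\mu\neq\mu'$, and consider the tree path from $\mu$ to $\mu'$. At least two $\xi_i$ lie on the $\mu$-side of its first edge, and at least two $\xi'_i$ lie on the $\mu'$-side of its last edge. Some index $i$ does both. So $\mu^{-1}\mu'$ is a subword of $\xi_i^{-1}\xi_i'$ and lies in $C$.

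Each condition involves at most two faces, so its solutions can be listed. Hence $X$ is the solution set of a 2-SAT formula computable in polynomial time.

If $X\neq\emptyset$, choose $f_0\in X$. From now on, identify each $f$ with the set of variables on which it differs from $f_0$. Majority closure shows that $X$ is closed under intersection, and under the union of two members contained in a third.

For every set $J$ of at most six variables that lies in some member of $X$, compute the least member $f\supseteq J$ by 2-SAT. List one route carried by $\varphi^f$. Do this for all guesses, and add the list of Lemma 3. This completes the construction.

### C.3 The List Spans All Routes

Let $c$ be constant on the list, and fix a guess with $X\ne\emptyset$. By Lemma 3, changing one half at a time, all routes carried by $\varphi^f$ have a common weight $c(f)$. Moreover, $c(f)=c(f')$ if the two flows have the same arcs labelled $g_1$, or the same arcs labelled $g_2$. It remains to prove that $c(f)=c(f_0)$ throughout $X$.

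Suppose $f$ is an inclusion-minimal counterexample. Let $f_1,\dots,f_r$ be the maximal members of $X$ properly contained in $f$. Choose one variable from each $f\setminus f_i$. Then $f$ is the least member containing these variables, so $r\ge7$ by the construction of the list.

Let $Z_i$ be the set of faces on which $f_i$ and $f$ differ. None of these faces is incident with a terminal. The $Z_i$ are pairwise disjoint. Indeed, if $F\in Z_i\cap Z_j$ with $i\neq j$, both $f_i$ and $f_j$ omit the first edge of the tree path from $f(F)$ to $f_0(F)$. But $f_i\cup f_j=f$ by maximality.

Put $\psi=\varphi^f$ and $h_i(F)=f(F)^{-1}f_i(F)$, so that $\varphi^{f_i}=\psi^{h_i}$. For $F\in Z_i$, let $\lambda(F)$ be the first letter of $h_i(F)$. Labels and words refer to $\psi$ unless stated otherwise. Say that $F$ *forces* a face $F'$, possibly $F$ itself, in either of two cases.

- **(α)** An unused arc lies between $F$ and $F'$. Either $F$ is on its left and $\lambda(F)$ is a generator, or $F$ is on its right and $\lambda(F)$ is an inverse generator.
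- **(β)** At some vertex, the word $w$ from an angle of $F$ to an angle of $F'$ is a letter different from $\lambda(F)$.

In case (α), $h_i(F')$ starts with $\lambda(F)$, since otherwise the arc's label in $\psi^{h_i}$ contains an inverse generator. In case (β), $h_i(F')$ starts with $w^{-1}$, since otherwise $h_i(F)^{-1}wh_i(F')$ has length at least two. Thus $F'\in Z_i$, and

$$\lambda(F')=\lambda(F)\ \text{ in case }(\alpha),\qquad \lambda(F')=w^{-1}\ \text{ in case }(\beta). \tag{7}$$

**Step 1: every $F\in Z_i$ forces some face.** Suppose not. Then no arc has $F$ on both sides, and two angles of $F$ at one vertex have word $1$. Every word from $F$ to another face, across an arc or at a vertex, is $1$ or $\lambda(F)$.

Replace $f(F)$ by $f(F)\lambda(F)$. These words become $\lambda(F)^{-1}$ or $1$. Each newly used arc is labelled by a generator, because (α) does not apply. The new map lies in $X$, contains $f_i$, and is properly contained in $f$. So it equals $f_i$.

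This change involves only one generator. Hence $c(f_i)=c(f)$, contradicting the minimality of $f$.

**Step 2: each $Z_i$ yields a simple closed curve.** By Step 1, the forcing relation on $Z_i$ has a directed cycle, possibly a loop. Take a shortest one, and fix an arc or a pair of angles witnessing each step. Its faces are distinct. No arc witnesses two steps, since by (7) the same letter would be both a generator and an inverse generator.

Suppose two steps $F\to F'$ and $E\to E'$ use one vertex. If their starting angles are in the same class, then $F$ forces $E'$, giving a shorter cycle. Otherwise $F$ forces $E$ through a word $w$. Then $\lambda(E)=w^{-1}$ is the word of the step $E\to E'$, contrary to (β).

The cycle can therefore be drawn as a simple closed curve $\gamma_i$ through its faces and witnesses.

**Step 3: $\gamma_i$ separates one terminal from the other two.** Suppose the cycle has no step of type (β). Then $\gamma_i$ meets no vertex and no used arc, and by (7) it crosses all its arcs in the same direction. A carried route puts $s$ and $t$ on one side. A vertex on the other side then lies on no $s$–$t$ walk, a contradiction.

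Push $\gamma_i$ slightly off its vertices. Its word is the product of the letters of its (β)-steps, and by (7) this product is cyclically reduced. In particular it is not $1$, so both sides contain a terminal. One side contains exactly one.

The word is conjugate to that of a small circle around this terminal. Cyclically reduced conjugates differ by a cyclic shift. There are thus three possibilities:

- $\gamma_i$ cuts off $s$ and contains one vertex, whose used arcs have label $g_1$;
- $\gamma_i$ cuts off $t$ and contains one vertex, with label $g_2$;
- $\gamma_i$ cuts off $o$ and contains two vertices, one with each label.

In all cases it meets no used arc elsewhere.

**Step 4: for $j\neq i$, the curves are disjoint and $Z_j$ lies on one side of $\gamma_i$.** At a vertex of $\gamma_i$, rule (β) puts into $Z_i$ the faces of all angles of one class. The set $Z_i$ also contains the face $E$ of an angle in the other class. An arc crossed by $\gamma_i$ has both its faces in $Z_i$. Since $Z_i\cap Z_j=\emptyset$, the two curves share no vertex, arc or face.

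Suppose $Z_j$ has faces on both sides of $\gamma_i$. Let $f'$ equal $f_j$ on one side and $f$ on the other; the two maps agree on the faces met by $\gamma_i$. Each condition for $f'\in X$ is inherited from $f$ or $f_j$, unless it concerns faces $F,F'\in Z_j$ on opposite sides.

Such faces meet only at a vertex of $\gamma_i$, and there their angles are in the class of the angle of $E$. Say $f'(F)=f_j(F)$. The word from $F$ to $F'$ under $f'$ is then $h_j(F)^{-1}$. This is also the word from $F$ to $E$ under $f_j$, so its length is at most one. Hence $f'\in X$ lies strictly between $f_j$ and $f$, a contradiction.

**Step 5: an exchange.** Since $r\geq7$, three of the curves cut off the same terminal. They are disjoint and hence nested. Say $\gamma_2$ separates $\gamma_1$ from $\gamma_3$. By Step 4 it separates $Z_1$ from $Z_3$.

The member $f_{13}=f_1\cap f_3$ of $X$ agrees with $f_1$ on $Z_1$, with $f_3$ on $Z_3$, and with $f$ elsewhere. The four maps $f,f_1,f_3,f_{13}$ agree on $Z_2$. So their flows all meet $\gamma_2$ as described in Step 3, with the same labels at the same vertices.

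Take routes carried by the flows of $f$ and $f_{13}$. Each half either misses $\gamma_2$ in both routes, or crosses it once in both, at the same vertex. Exchange the parts of the two routes on the side containing $Z_1$. We obtain routes carried by the flows of $f_1$ and $f_3$. By the minimality of $f$,

$$c(f)=c(f_1)+c(f_3)-c(f_{13})=c(f_0).$$

This contradiction proves Lemma 2. ∎

### C.4 Proof of Theorem 4

A tour lies in the face of (5) exactly when $p_k$ is tight. By (6), it lies in the face of (4) exactly when, in addition, $p_k$ starts in $S\cup\{j\}$ and does not end at $l$. Call these paths *allowed* at index $k$. At the other indices all paths are allowed. To treat $Q(D)$ itself, allow all paths at every index.

The tight $u$–$v$ paths are of two kinds. The first kind are the paths of $D-S$. The second kind are the paths through $l$ in a subgraph obtained by deleting $\delta^-(S)$ if $u\in S$, or all but one arc of $\delta^-(S)$ if $u\notin S$. Unrestricted paths are covered by Lemma 2 with $o=u$.

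So for each index and each pair of ends, we can compute a list spanning the allowed paths. Choose a reference path in every nonempty list.

Call an ordering *good* if it occurs in the face. This depends only on positions $k-1$ and $k$, ignoring a position that does not exist. Number the required arcs, and call an ordering *basic* if deleting at most six entries makes it increasing. There are $O(K^{12})$ basic orderings.

For each good basic ordering, list the tour formed by the reference paths. Also list every tour obtained from it by replacing one path with another member of its list. We claim that these tours affinely span the face.

Let an affine function $\Phi$ vanish on them. For any $i$, each good ordering agrees with a good basic one in positions $i-1,i,k-1,k$, since we may sort the other entries. Therefore replacing $p_i$ by another allowed path with the same ends never changes $\Phi$. On the tours of the face, $\Phi$ is thus a function of the ordering. It is a sum of terms, each depending on at most two positions.

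Suppose it is not identically zero, and take the lexicographically first good ordering with $\Phi\ne0$. If this ordering had three disjoint inversions outside positions $k-1,k$, swapping subsets of them would give eight good orderings. Each term is unaffected by one of the three swaps, so the alternating sum of $\Phi$ over the eight is zero. Seven of them are lexicographically earlier and have value zero, a contradiction.

A maximal family of disjoint inversions outside positions $k-1,k$ therefore has at most two members. Deleting their entries and those two positions leaves an increasing sequence. The ordering is then basic, so $\Phi$ vanishes on it, again a contradiction.

The listed tours span the face, and Gaussian elimination gives its dimension in polynomial time. ∎
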